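\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{example}{\textbf{Example}}
\newenvironment{proof}{{\noindent\it \textbf{Proof}:} }{\hfill $\square$\par}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Rank}{\mathrm{Rank}}

\begin{document}

\title{Intermediate Growth of Error Coefficients of Binary Griesmer Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error coefficient of a linear code counts its codewords of minimum weight. We study how the least error coefficient $e$ of an $[n,k,d]_q$ code meeting the Griesmer bound grows with $k$. Our constructions assume $d\ge (q-1)kq^{k-1}$, while our lower bounds do not need this assumption. Let $t$ be the least positive residue of $d$ modulo $q^{k-1}$.

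For binary codes, $e=k$ if $t=1$ and $e=\binom{k+1}{2}$ if $t=2$. For every fixed $t\ge3$, we prove that $e$ has intermediate growth: it lies between $2^{\Omega(k^{\alpha})}$ and $2^{O(k^{\beta})}$, with explicit exponents $1/4\le\alpha<\beta<1$ that tend to $1$ as $t\to\infty$. We also show that, in the binary case, $e$ is polynomial in $k$ exactly when $d\equiv1$ or $2$ modulo $2^{k-O(\log k)}$. The upper bound for fixed $t$ extends to every field, and the lower bound extends under a digit condition on $t$. Finally, we determine the maximum rank of a weighted minihyper with any given parameters, which answers a question of Guan, Li, Luo, Ma and Wang.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} $[n,k,d]_q$ code is a $k$-dimensional subspace $C$ of $\F_q^n$ whose lightest nonzero vectors have Hamming weight $d$. The number $A_d(C)$ of these vectors is the \emph{error coefficient} of $C$. The Griesmer bound \cite{Griesmer,SS} states that
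\begin{equation}
n\ge g_q(k,d)=\sum_{i=0}^{k-1}\left\lceil d/q^i\right\rceil ,
\end{equation}
and $C$ is a \emph{Griesmer code} if equality holds. For given $q$ and $k$, Griesmer codes exist for all large $d$, so the best possible length is known in that range.

Codes with equal parameters need not perform equally. On the Gaussian channel at high signal-to-noise ratio, the frame error rate of a binary code under maximum likelihood decoding is asymptotically proportional to $A_d(C)$. Let $e(n,k,q)$ be the least error coefficient among the $[n,k]_q$ codes of largest minimum distance. The codes attaining it are called \emph{AFER-optimal}, after the asymptotic frame error rate \cite{AM}.

Linear programming bounds on error coefficients were given by Sol\'e et al.\ \cite{Sole}, and further bounds and optimal families by Li et al.\ \cite{LLSL}. Guan, Li, Luo, Ma and Wang \cite{Guan} derived five iterative lower bounds for Griesmer optimal codes and found them exact or nearly exact for binary codes with $k\le5$. The same quantity occurs in statistics, since the defining words of a minimum aberration design form an AFER-optimal code. In that setting, Chen and Wu \cite{CW} proved eventual periodicity in $n$ for fixed $k$, and the binary optima for $k\le 5$ were found in \cite{CW,Chen}.

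These results leave open \textbf{how the least error coefficient of a Griesmer code grows with the dimension}. Small dimensions and the classical constructions are poor guides here. Take $q=2$ and $d\equiv4\pmod{2^{k-1}}$. A Solomon--Stiffler code \cite{SS} is obtained by deleting subspaces of dimensions $3,\dots,k-1$ from a repeated simplex code. A word has minimum weight unless it vanishes on one of these subspaces, so $A_d>\frac34\,2^k$. We show that the optimum is subexponential in $k$, but larger than every polynomial. To our knowledge, neither fact was known.

\textbf{Our Contributions}

Let $n=g_q(k,d)$ with $d\ge(q-1)kq^{k-1}$, and let $t$ be the least positive residue of $d$ modulo $q^{k-1}$.

\begin{enumerate}
\item For $q=2$, $t\ge3$ and $a=\lceil\log_2t\rceil$, Theorem \ref{thm:main} gives
\begin{equation}\label{eq:main}
\frac{k^{\alpha_a}}{a+2}\le\log_2e(n,k,2)\le2^{a+2}k^{\beta_a},\qquad
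\alpha_a=1-\frac{a+1}{2^a},\quad \beta_a=\frac{\ln(2^{a+1}-2)}{\ln(2^{a+1}-1)} .
\end{equation}
Both $1-\alpha_a$ and $1-\beta_a$ are $t^{-1+o(1)}$ as $t\to\infty$. The lower bound comes from the entropy of a random shortening process. The upper bound comes from a new family of Griesmer codes built on trees.

\item Theorem \ref{thm:poly} treats all residues $t$ at once. It shows that $e(n,k,2)$ is polynomial in $k$ if and only if $d\equiv1$ or $2$ modulo $2^{k-O(\log k)}$. Corollary \ref{cor:threshold} shows that, for $t\le2^{k/2}$, exponential growth begins at $t=(\log k)^{1+o(1)}$.

\item For $q\ge3$, Theorem \ref{thm:q} gives subexponential growth for every fixed $t$. It gives intermediate growth when $q$ divides $\lceil t/q^i\rceil$ for some $i$.

\item The fifth bound of \cite{Guan} needs the maximum rank of a minihyper, and that paper asks for bounds on this rank. Theorem \ref{thm:rank} gives its exact value for all parameters and all $q$, with repeated points allowed as in \cite{Guan}.
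\end{enumerate}

\textbf{Organization}

Section \ref{sec:pre} fixes notation and lists the known results that we use. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:trees} gives the construction. Section \ref{sec:growth} combines the two. Section \ref{sec:rank} treats minihypers, and Section \ref{sec:con} states what remains open.

\section{Preliminaries}\label{sec:pre}

Throughout, $q=p^r$ with $p$ prime, and $v_j=(q^j-1)/(q-1)$. For a given distance $d$ and $j\ge1$, let $t_j$ be the integer with
\begin{equation}
1\le t_j\le q^{j-1},\qquad t_j\equiv d\pmod{q^{j-1}} .
\end{equation}
The sequence $(t_j)$ is nondecreasing. For $q=2$ we put $a_j=\lceil\log_2t_j\rceil$, so that $a_j\le j-1$. We also put $\gamma_a=2^a/(a+1)$, which is at least $1$ and nondecreasing for integers $a\ge0$.

\subsection{Codes and signed multi-sets}

Let $V$ be a $k$-dimensional space over $\F_q$. A \emph{point} of $PG(k-1,q)$ is a nonzero linear form on $V$, taken up to scalars. A \emph{signed multi-set} $M$ on $V$ gives each point $P$ an integer multiplicity $M(P)$. Its size and its weight function are
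\begin{equation}
|M|=\sum_PM(P),\qquad w_M(x)=\sum_{P(x)\ne0}M(P)\quad(x\in V).
\end{equation}
The point-hyperplane incidence matrix is invertible, and $w_M$ determines $|M|$ by averaging, so $w_M$ determines $M$. The columns of a generator matrix form a nonnegative multi-set, whose weight function is the Hamming weight.

Write $\mathbf 1$ for the set of all points. For a linear surjection $\pi:V\to\F_q^j$, let $S(\pi)$ be the set of the $v_j$ points that vanish on $\ker\pi$. Its weight at $x$ is $q^{j-1}$ if $\pi(x)\ne0$, and $0$ otherwise.

\begin{definition}
A signed multi-set $M$ on $V$ is a \emph{Griesmer system} of dimension $k$ and distance $d\ge1$ if $|M|=g_q(k,d)$ and $w_M(x)\ge d$ for all $x\ne0$. We write $Z(M)=\{x\in V\mid w_M(x)=d\}$.
\end{definition}

Nonnegative Griesmer systems are Griesmer codes, and for them $|Z(M)|=A_d$. For an integer $s$ with $d+sq^{k-1}\ge1$, the multi-set $M+s\mathbf1$ is a Griesmer system of distance $d+sq^{k-1}$ with the same set $Z$. We may therefore reduce the distance to $t_k$. We may also make $M$ nonnegative, so the facts below pass from codes to systems. In particular, the Griesmer bound gives $Z(M)\neq\emptyset$.

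For $z\ne0$, the \emph{residual} $M_z$ is the part of $M$ on the hyperplane $z^\perp=\{P\mid P(z)=0\}$. It is a signed multi-set on $V/\langle z\rangle$. Checking one point at a time gives
\begin{equation}\label{eq:res}
\sum_{c\in\F_q}w_M(x+cz)=(q-1)w_M(z)+q\,w_{M_z}(x).
\end{equation}
On a subspace $U\le V$, the multi-set \emph{induced} by $M$ is obtained by restricting the forms to $U$, discarding those that vanish, and adding multiplicities. Its weight function is $w_M|_U$.

\subsection{Known results}

\begin{lemma}\label{lem:known}
Let $M$ be a Griesmer system of dimension $k\ge2$ and distance $d$.

(1) If $z\in Z(M)$, then $M_z$ is a Griesmer system of distance $\lceil d/q\rceil$, and $|Z(M_z)|\le|Z(M)|$.

(2) The largest multiplicity in $M$ is $\lceil d/q^{k-1}\rceil$. If $P$ has this multiplicity, then $M$ induces a Griesmer system of distance $d$ on $\ker P$.

(3) If $q=2$ and $2^a\mid d$ with $a\le k-1$, then $2^a$ divides all weights.

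(4) If $q\mid d$, then $p$ divides all weights.
\end{lemma}

Proofs of (1) and (2) can be found in \cite[Sections 3 and 4]{DHX}. Part (3) is due to Dodunekov and Manev \cite{DM}, see also \cite{Ward98}, and (4) is due to Ward \cite{Ward01}. Following Ward, we call the points in (2) the \emph{endpoints} of $M$.

\begin{theorem}[Divisible Code Bound, \cite{Ward92}]\label{thm:ward}
If the nonzero weights of an $[n,k]_q$ code lie among $(B+1)\Delta,\dots,(B+m)\Delta$, then
$kr\le m(\nu_p(\Delta)+r)+\nu_p\binom{B+m}{m}$, where $\nu_p$ is the $p$-adic valuation.
\end{theorem}

Suppose that a signed multi-set has $w_M(x)\in\{p^a,2p^a,\dots,mp^a\}$ for all $x\ne0$. Add $s\mathbf1$, where $s$ is a large power of $p$. Then $B=sq^{k-1}/p^a$ is a power of $p$ exceeding $m$, so $p\nmid\binom{B+m}{m}$. Theorem \ref{thm:ward} gives
\begin{equation}\label{eq:ward}
kr\le m(a+r).
\end{equation}

\section{Iterative lower bounds from random shortening}\label{sec:lower}

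We first bound the error coefficient in terms of the numbers of endpoints in dimensions up to $k$. We then show that divisibility forces many endpoints.

\subsection{The iterative bound}

\begin{theorem}\label{thm:entropy}
Let $M$ be a Griesmer system of dimension $k$ and distance $d$, and let $1\le b<k$. For $b<j\le k$, suppose that every Griesmer system of dimension $j$ and distance $d$ has at least $E_j$ endpoints, where $E_j>1$ is real. Define
\begin{equation}
\eta_b=0,\qquad 1-\eta_j=(1-\eta_{j-1})(1-1/E_j).
\end{equation}
Then
\begin{equation}
\left(\frac{|Z(M)|}{q-1}\right)^{b}\ge\prod_{j=b+1}^k\frac1{\eta_j}.
\end{equation}
\end{theorem}

\begin{proof}
Call a subspace $U\le V$ \emph{good} if $M$ induces on it a Griesmer system of distance $d$. For each good $U$ of dimension $j\ge b$, we define a random good subspace $X_U\le U$ of dimension $b$. If $j=b$, put $X_U=U$. Otherwise, choose $P$ uniformly from the set $\mathcal E$ of endpoints of the system on $U$, and put $X_U=X_{\ker P}$. This is well defined by Lemma \ref{lem:known}(2). We prove two claims by induction on $j$. Both are trivial for $j=b$.

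\textbf{Claim A:} \emph{A nonzero linear form $\ell$ on $U$ vanishes on $X_U$ with probability at most $\eta_j$.}

The form $\ell$ stays nonzero on $\ker P$ unless $P$ is the point defined by $\ell$. Hence it is nonzero on $X_U$ with probability at least $(1-1/|\mathcal E|)(1-\eta_{j-1})\ge1-\eta_j$.

\textbf{Claim B:} \emph{The Shannon entropy of $X=X_U$ satisfies $H(X)\ge\sum_{i=b+1}^j\ln(1/\eta_i)$.}

Let $R(X)$ be the number of points of $\mathcal E$ that vanish on $X$. Claim A gives $\mathbb E\,R(X)\le\eta_j|\mathcal E|$. The chosen point $P$ is always one of these points. By Jensen's inequality,
\[
H(P\mid X)\le\mathbb E\ln R(X)\le\ln(\eta_j|\mathcal E|).
\]
Since $H(P)=\ln|\mathcal E|$, we obtain
\[
H(X)-H(X\mid P)=H(P)-H(P\mid X)\ge\ln(1/\eta_j).
\]
Now $H(X\mid P)$ is the average of $H(X_{\ker P})$ over $P\in\mathcal E$, so Claim B follows by induction.

Taking $U=V$, we see that there are at least $\prod_{j=b+1}^k\eta_j^{-1}$ good subspaces of dimension $b$. It remains to show that every good subspace $U$ is spanned by vectors of $Z(M)$, because then there are at most $(|Z(M)|/(q-1))^b$ of dimension $b$.

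A Griesmer system of dimension $j\ge2$ has at least two endpoints. Indeed, after reducing its distance to $t_j$, all multiplicities are at most $1$ and their sum is at least $j$. So Claim A applies with $b=1$ and all $E_j=2$. It shows that no nonzero form on $U$ vanishes on all good one-dimensional subspaces of $U$. Each of those is spanned by a vector of weight $d$.
\end{proof}

With $b=1$, the choice $E_j=j+O(1)$ makes $1-\eta_j$ of order $1/j$ and gives a polynomial bound. If instead $E_j\ge\gamma j$ with $\gamma>1$, then $1-\eta_j\ge j^{-1/\gamma}$ and the bound is a stretched exponential. We therefore look for a linear surplus of endpoints.

\subsection{The number of endpoints}

To use divisibility for every binary distance, we need an extension lemma. Related extension and reducibility results appear in \cite{HL,LRV}.

\begin{lemma}\label{lem:ext}
Let $M$ be a binary Griesmer system of dimension $k$ and distance $t$, with $a=\lceil\log_2t\rceil\le k-1$. There is a unique nonnegative multi-set $F$ such that $M+F$ is a Griesmer system of distance $2^a$. Moreover, $|F|<2^a$.
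\end{lemma}

\begin{proof}
Put $\delta=2^a-t<2^{a-1}$. Any such $F$ has size
\[
g_2(k,2^a)-g_2(k,t)=\sum_{i\ge0}\lfloor\delta/2^i\rfloor<2^a .
\]
If $a\le1$, then $\delta=0$ and $F=0$. Let $a\ge2$. By Lemma \ref{lem:known}(3), $w_F$ must be the least nonnegative residue of $-w_M$ modulo $2^a$. This proves uniqueness.

We prove existence by induction on $a$. If $t$ is odd, then $w_M \bmod 2$ is a nonzero linear form. Adding this point gives a Griesmer system of distance $t+1\le2^a$. So assume that $t$ is even.

Choose $z_1\in Z(M)$, let $z_2$ represent a vector of $Z(M_{z_1})$, and put $z_3=z_1+z_2$. By (\ref{eq:res}), $w_M(z_2)+w_M(z_3)=2t$, so all three vectors lie in $Z(M)$. The three hyperplanes $z_i^\perp$ cover all points, and any two of them meet in the same subspace $K$. Each residual $M_i=M_{z_i}$ is a Griesmer system of distance $t/2$. By induction it has an extension $M_i+F_i$ of distance $2^{a-1}$.

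Let $j\ne i$. By (\ref{eq:res}), $z_j$ has weight $t/2$ in $M_i$, so $M|_K$ is a Griesmer system of distance $\lceil t/4\rceil$. The weight of $z_j$ in $M_i+F_i$ is a positive multiple of $2^{a-1}$ and is at most $t/2+|F_i|<2^a$. It therefore equals $2^{a-1}$, and $M|_K+F_i|_K$ is a Griesmer system of distance $2^{a-2}$. By uniqueness, $F_i|_K$ does not depend on $i$.

Hence there is a nonnegative $F$ whose part on $z_i^\perp$ is $F_i$ for each $i$. The multi-set $M'=M+F$ satisfies
\[
M'=\sum_{i=1}^3(M_i+F_i)-2M'|_K .
\]
Its size is $3g_2(k-1,2^{a-1})-2g_2(k-2,2^{a-2})=g_2(k,2^a)$, and its weights are divisible by $2^{a-1}$. For $x\ne0$ we have $w_{M'}(x)\ge t>2^{a-1}$, and so $w_{M'}(x)\ge2^a$.
\end{proof}

Part (1) of the next lemma is due to Ward \cite{Ward01}. Parts (2) and (3) provide the surplus.

\begin{lemma}\label{lem:end}
Let $E$ be the number of endpoints of a Griesmer system of dimension $j\ge2$ and distance $d$.

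(1) $E\ge g_q(j,t_j)\ge j$.

(2) If $q=2$ and $a=a_j$, then $E\ge\gamma_a(j-a-1)$ and $E\ge\gamma_aj/2$.

(3) If $q\mid d$, then $E\ge\frac{pr}{r+1}\,j$.
\end{lemma}

\begin{proof}
Reduce the distance to $t_j$, and call the resulting system $M$. Its endpoints have multiplicity $1$, and all other points have multiplicity at most $0$. Thus $|M|\le E$ and $w_M\le E$. The first inequality is (1).

For (2), take $F$ from Lemma \ref{lem:ext}. The weights of nonzero vectors in $M+F$ are positive multiples of $2^a$ smaller than $E+2^a$. By (\ref{eq:ward}), $j\le(a+1)(E+2^a)/2^a$, which is the first bound. Since $t_j>2^{a-1}$ and $j\ge a+1$, part (1) gives $E\ge2^a=\gamma_a(a+1)$. The second bound is the average of these two.

For (3), the weights of nonzero vectors in $M$ are positive multiples of $p$ by Lemma \ref{lem:known}(4). So (\ref{eq:ward}) gives $jr\le(r+1)E/p$.
\end{proof}

\subsection{Explicit bounds for binary codes}

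We use Bernoulli's inequality in the form $1-\frac1{\gamma i}\ge(1-\frac1i)^{1/\gamma}$ for $\gamma\ge1$. It yields
\begin{equation}\label{eq:bern}
\prod_{i=2}^m\Big(1-\frac1{\gamma i}\Big)\ge m^{-1/\gamma}.
\end{equation}

\begin{proposition}\label{prop:lower}
Let $C$ be a binary $[n,k,d]$ Griesmer code.

(1) If $b\le k$ and $a=a_b\ge2$, then $\displaystyle\ln A_d(C)\ge\frac{b^{\alpha_a}}{a+2}$.

(2) If $1\le b<k$ and $a_{b+1}=b$, then
$\displaystyle\log_2A_d(C)\ge(k-b)\left(1-\frac{\log_2(2(b+1)\ln k)}{b}\right)$.
\end{proposition}

\begin{proof}
(1) By Lemma \ref{lem:known}(2), $C$ has a $b$-dimensional Griesmer subcode of distance $d$. So we may assume that $b=k$. Then $a_j=a$ for $a+1\le j\le k$. Lemma \ref{lem:end} allows us to take $E_j=j$ for $j\le a+2$, and $E_j=\gamma_a(j-a-1)$ for $j\ge a+3$. Apply Theorem \ref{thm:entropy}, shortening down to dimension $1$. We have $\eta_2=1/2$, and (\ref{eq:bern}) gives $1-\eta_j\ge k^{-1/\gamma_a}/(a+2)$ for all $j$. Since $\ln(1/\eta)\ge1-\eta$ and $\ln2\ge2/(a+2)$,
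\[
\ln A_d(C)\ge\ln2+\frac{(k-2)k^{-1/\gamma_a}}{a+2}\ge\frac{k^{\alpha_a}}{a+2}.
\]

(2) For $j>b$ we have $a_j\ge b$, so we may take $E_j=\max\{2,\gamma_bj/2\}$. Then
$\eta_j\le\sum_{i=b+1}^j1/E_i\le(2\ln k)/\gamma_b$.
Theorem \ref{thm:entropy} gives $A_d(C)^b\ge(\gamma_b/(2\ln k))^{k-b}$, which is the assertion.
\end{proof}

\section{Griesmer codes from trees}\label{sec:trees}

We place a simplex code at each vertex of a tree and glue neighbouring codes along a common quotient. The underlying space is a cycle-free realization in the sense of Forney \cite{Forney}. The new ingredient is to count the shared coordinates negatively, which turns the weight into a number of connected components.

\subsection{The tree system}

Fix integers $1\le a<b$, and put $D=v_{a+1}\ge3$ and $N=b-a$. Let $T$ consist of the first $N$ vertices, in breadth-first order, of the rooted tree in which every vertex has $D$ children. Choose linear surjections $L_1,\dots,L_D:\F_q^{a+1}\to\F_q^a$ whose kernels are the $D$ one-dimensional subspaces of $\F_q^{a+1}$. Define
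\begin{equation}
V_T=\left\{(x_u)_{u\in T}\in(\F_q^{a+1})^N\ \middle|\ L_1x_{u'}=L_ix_u\text{ whenever $u'$ is the $i$-th child of $u$}\right\}.
\end{equation}
The common value $\sigma_{uu'}(x)=L_1x_{u'}=L_ix_u$ is the \emph{state} of the edge $uu'$.

The value at the root is free, and each later vertex has $q$ possible values once its parent is fixed. Hence $\dim V_T=b$. Induction down the tree shows that all maps $\pi_u:x\mapsto x_u$ and $\sigma_{uu'}$ are surjective. Put
\begin{equation}
M_T=\sum_{u\in T}S(\pi_u)-q\sum_{\text{edges }uu'}S(\sigma_{uu'}).
\end{equation}

\begin{theorem}\label{thm:tree}
The signed multi-set $M_T$ is a Griesmer system of dimension $b$ and distance $q^a$. Its multiplicities are at least $-(q-1)(b-a-1)$, and
\begin{equation}
\log_q|Z(M_T)|\le(2D+1)\,b^{\beta},\qquad\text{where }\beta=\frac{\ln(D-1)}{\ln D}<1 .
\end{equation}
\end{theorem}

\begin{proof}
The size of $M_T$ is
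\[
Nv_{a+1}-(N-1)qv_a=v_{a+1}+N-1=g_q(b,q^a).
\]
For each child $u'$ of $u$, the set $S(\sigma_{uu'})$ is contained in $S(\pi_{u'})$. This gives the bound on multiplicities.

Given $x\in V_T$, call a vertex \emph{active} if its value is nonzero, and an edge \emph{active} if its state is nonzero. Both ends of an active edge are active, so the active vertices and edges form a forest. If this forest has $c(x)$ components, then
\begin{equation}
w_{M_T}(x)=q^a\big(\#\text{active vertices}-\#\text{active edges}\big)=q^a\,c(x).
\end{equation}
Thus $M_T$ is a Griesmer system, and $x\in Z(M_T)$ exactly when the active forest of $x$ is a single tree.

A nonzero value $x_u$ lies in the kernel of one of the maps $L_i$. So at most $D-1$ active edges lead down from any vertex. If $T$ has height $h$, then $D^{h-1}\le N$. The number of vertices of an active tree, other than its top vertex, is therefore at most
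\[
\sum_{i=1}^h(D-1)^i\le(D+1)(D-1)^{h-1}\le(D+1)N^\beta .
\]

To specify $x\in Z(M_T)$, choose the top active vertex and its value, in fewer than $Nq^{a+1}$ ways, and then move downwards. The value of a parent determines which edges below it are active. A child reached by an active edge has $q$ possible values, and all vertices not reached in this way are zero. Hence
\[
\log_q|Z(M_T)|\le\log_qN+a+1+(D+1)N^\beta .
\]
Finally, $a+1\le D-1$, and $\log_qN\le N^\beta$ because $\beta\ge\log_32$.
\end{proof}

\begin{example}
Take $q=2$, $a=2$ and $b=5$. Then $T$ is a root with two children. Five nonzero root values make both edges active, and two make exactly one edge active. Two further vectors of $Z(M_T)$ are zero at the root. So $|Z(M_T)|=5\cdot4+2\cdot2+2=26$. All multiplicities are at least $-1$, so $M_T+s\mathbf1$ is a $[31s+9,5,16s+4]_2$ code with $A_d=26$ for every $s\ge1$.

In the other direction, Lemma \ref{lem:end}(1) permits $(E_2,\dots,E_5)=(3,7,8,9)$. Theorem \ref{thm:entropy} then gives $A_d\ge3\cdot\frac73\cdot2\cdot\frac95=25.2$. Therefore $e(31s+9,5,2)=26$. This corrects the value $27$ in Table IV of the July 2025 version of \cite{Guan}.
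\end{example}

\subsection{From systems to codes}

We now substitute a Griesmer system for a block of subspaces in the Solomon--Stiffler construction. For the binary even-weight code, this is the construction of Belov et al.\ \cite{Belov}.

\begin{proposition}\label{prop:sub}
Let $0\le a<b\le k$. Let $M$ be a Griesmer system of dimension $b$ and distance $q^a$, with all multiplicities at least $-(q-1)(b-a-1)$. If $d\ge(q-1)kq^{k-1}$ and $t_b\le q^a$, then there is a $[g_q(k,d),k,d]_q$ code $C$ with
\[
A_d(C)<q^{k-b}\big(|Z(M)|+1\big).
\]
\end{proposition}

\begin{proof}
Write $d=sq^{k-1}-\sum_{i=0}^{k-2}\lambda_iq^i$ with $0\le\lambda_i<q$. Then $g_q(k,d)=sv_k-\sum_i\lambda_iv_{i+1}$ and $s\ge(q-1)k$. The condition $t_b\le q^a$ says that $\lambda_i=q-1$ for all $i$ in $I=\{a,\dots,b-2\}$.

Let $\pi$ be a linear surjection from $\F_q^k$ to the space of $M$. Transfer $\mathbf1-M$ to $\F_q^k$ by composing its forms with $\pi$, and call the result $F$. Then
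\[
|F|=v_b-g_q(b,q^a)=\sum_{i\in I}\lambda_iv_{i+1},\qquad
w_F(x)\le q^{b-1}-q^a=\sum_{i\in I}\lambda_iq^i .
\]
The weight bound is attained only if $\pi(x)\in Z(M)\cup\{0\}$.

For each $i\notin I$, add to $F$ the points of $\lambda_i$ subspaces of vector dimension $i+1$. The resulting multi-set $F'$ has multiplicities at most $1+(q-1)(k-1)\le s$. So $s\mathbf1-F'$ is a code of length $g_q(k,d)$ in which every $x\ne0$ has weight at least $d$. Weight $d$ requires $\pi(x)\in Z(M)\cup\{0\}$, and the bound follows.
\end{proof}

\section{Growth of the least error coefficient}\label{sec:growth}

In this section $k\ge2$, $d\ge(q-1)kq^{k-1}$, $n=g_q(k,d)$ and $t=t_k$. Griesmer codes exist in this range, by Proposition \ref{prop:sub} with $a=0$ and $b=1$. Thus $e(n,k,q)$ is their least error coefficient. The size of $d$ is used only for existence and for the upper bounds. Each lower bound holds for every Griesmer code with the stated residue.

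\subsection{Binary codes}

\begin{theorem}\label{thm:main}
Let $q=2$. If $t=1$, then $e(n,k,2)=k$. If $t=2$, then $e(n,k,2)=\binom{k+1}2$. If $t\ge3$ and $a=\lceil\log_2t\rceil$, then
\[
\frac{k^{\alpha_a}}{a+2}\le\log_2e(n,k,2)\le2^{a+2}k^{\beta_a},
\]
with $\alpha_a\ge1/4$ and $\beta_a<1$ as in (\ref{eq:main}).
\end{theorem}

\begin{proof}
For $t=1$, use Theorem \ref{thm:entropy} with $b=1$ and $E_j=j$. Then $\eta_j=(j-1)/j$, and the bound is $k$. For $t=2$, use $E_j=j+1$. Then $\eta_j=(j-1)/(j+1)$, and the bound is $\binom{k+1}2$. These values are attained by juxtaposing simplex codes with the $[k,k,1]$ code and the $[k+1,k,2]$ code, respectively.

For $t\ge3$, the lower bound follows from Proposition \ref{prop:lower}(1) with $b=k$. The upper bound follows from Theorem \ref{thm:tree} and Proposition \ref{prop:sub} with $b=k$ and $D=2^{a+1}-1$.
\end{proof}

These estimates are uniform in $t$, so the residue may grow with $k$.

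\begin{corollary}\label{cor:threshold}
Let $q=2$, fix $0<\varepsilon<1$, and let $k\to\infty$.

(1) If $t\le(\ln k)^{1-\varepsilon}$, then $e(n,k,2)=2^{o(k)}$.

(2) If $(\ln k)^{1+\varepsilon}\le t\le2^{k/2}$, then $e(n,k,2)=2^{\Omega(k)}$.
\end{corollary}

\begin{proof}
We may assume that $t\ge3$. Put $a=\lceil\log_2t\rceil$ and $D=2^{a+1}-1<4t$. Since $1-\beta_a\ge1/(D\ln D)$, Theorem \ref{thm:main} gives
\[
\frac{\log_2e(n,k,2)}k\le8t\exp\Big(-\frac{\ln k}{4t\ln 4t}\Big),
\]
which tends to $0$ in case (1). In case (2), Proposition \ref{prop:lower}(2) applies with $b=a$. It gives $\log_2e(n,k,2)\ge(\frac k2-1)(\frac{\varepsilon}{1+\varepsilon}-o(1))$.
\end{proof}

The next theorem places no restriction on $t$.

\begin{theorem}\label{thm:poly}
Let $q=2$, and let $b$ be the largest integer with $2\le b\le k$ and $d\equiv1$ or $2\pmod{2^{b-1}}$. As $k\to\infty$, uniformly in $d$,
\begin{equation}
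\min\left\{(1-o(1))(k-b),\ k^{1/4}/5\right\}\le\log_2e(n,k,2)\le k-b+2\log_2k .
\end{equation}
In particular, $e(n,k,2)=k^{O(1)}$ if and only if $k-b=O(\log k)$.
\end{theorem}

\begin{proof}
For the upper bound, apply Proposition \ref{prop:sub} with $a=1$ to the $[b+1,b,2]$ code, and note that $\binom{b+1}2+1\le k^2$.

For the lower bound, put $l=\lceil\log_2k\rceil$, and let $b'$ be the largest integer with $l\le b'\le k$ and $t_{b'}=t_l$. If $b'<k$, then $t_{b'+1}>2^{b'-1}$, so $a_{b'+1}=b'$. Since $b'\ge\log_2k$, Proposition \ref{prop:lower}(2) gives
\begin{equation}\label{eq:run}
\log_2e(n,k,2)\ge(1-o(1))(k-b').
\end{equation}
This inequality is trivial if $b'=k$.

\textbf{Case A:} If $t_l\le2$, then $b'=b$, and (\ref{eq:run}) suffices.

\textbf{Case B:} If $t_l\ge3$ and $b'\le k/2$, then the right side of (\ref{eq:run}) exceeds $k^{1/4}/5$ for large $k$.

\textbf{Case C:} If $t_l\ge3$ and $b'>k/2$, put $a=a_{b'}$, so that $2\le a<l$. Proposition \ref{prop:lower}(1) gives $\log_2e(n,k,2)\ge(k/2)^{\alpha_a}/(a+2)$. For $a=2$ this exceeds $k^{1/4}/5$. For $a\ge3$ it is at least $(k/2)^{1/2}/(l+1)$, which exceeds $k^{1/4}/5$ for large $k$.
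\end{proof}

\subsection{Codes over larger fields}

\begin{theorem}\label{thm:q}
Let $q=p^r\ge3$.

(1) We have $e(n,k,q)=(q-1)k$ if $t=1$, and $e(n,k,q)=(q-1)\binom{k+1}2$ if $t=2$.

(2) If $t\le q^a$ with $1\le a<k$, and $D=v_{a+1}$, then $\log_qe(n,k,q)\le(2D+1)k^{\ln(D-1)/\ln D}$.

(3) If $q$ divides $\lceil t/q^i\rceil$ for some $i\ge0$, then
\[
\ln e(n,k,q)\ge(k-i)^{1-(r+1)/(pr)}-1\ge(k-i)^{1/4}-1 .
\]
\end{theorem}

\begin{proof}
Parts (1) and (2) are proved exactly as in Theorem \ref{thm:main}. For (3), take a Griesmer code, reduce its distance to $t$, and form $i$ successive residuals. By Lemma \ref{lem:known}(1), this does not increase $|Z|$. The result has dimension $k'=k-i\ge2$ and distance divisible by $q$. By Lemma \ref{lem:end}(3), Theorem \ref{thm:entropy} applies to it with $b=1$ and $E_j=\gamma j$, where $\gamma=pr/(r+1)\ge4/3$. By (\ref{eq:bern}),
$\ln|Z|\ge\sum_{j=2}^{k'}j^{-1/\gamma}\ge (k')^{1-1/\gamma}-1$.
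\end{proof}

\section{The maximum rank of a minihyper}\label{sec:rank}

An $\{f,m;k-1,q\}$-\emph{minihyper} is a nonnegative multi-set $F$ of $f$ points in $PG(k-1,q)$ whose smallest hyperplane multiplicity is $m$. Equivalently, $\max_xw_F(x)=f-m$. Its rank is the vector dimension of its span.

If $d=sq^{k-1}-\sum_{i=0}^{k-2}\lambda_iq^i$ with $0\le\lambda_i<q$, then the complement in $s\mathbf1$ of a Griesmer code of distance $d$ is a minihyper with $f=\sum\lambda_iv_{i+1}$ and $m=\sum\lambda_iv_i$. We call these \emph{Griesmer parameters}.

The proof below follows the residual argument for the antiGriesmer bound \cite{ZCLL}, and adds an estimate of the rank lost at each step. Direct sums of projective geometries turn out to be extremal, as they are in a theorem of Nelson and Norin on independent flats in matroids \cite{NN}.

\begin{theorem}\label{thm:rank}
Let $\mathcal R$ be the set of nonnegative integer vectors $(\mu_0,\dots,\mu_{k-1})$ with $f=\sum\mu_iv_{i+1}$ and $m=\sum\mu_iv_i$. An $\{f,m;k-1,q\}$-minihyper exists if and only if $\mathcal R\ne\emptyset$, and then the maximum rank of such a minihyper is
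\begin{equation}
\min\Big\{k,\ \max_{\mu\in\mathcal R}\sum_i(i+1)\mu_i\Big\}.
\end{equation}
For Griesmer parameters, the maximum rank is $\min\{k,\sum_i(i+1)\lambda_i\}$.
\end{theorem}

\begin{proof}
Given $\mu\in\mathcal R$, take for each $i$ a family of $\mu_i$ subspaces, each spanned by $i+1$ coordinate forms. Use as many different coordinates as possible. The sum of these subspaces has size $f$ and rank $\min\{k,\sum(i+1)\mu_i\}$. Its largest weight is $\sum\mu_iq^i=f-m$, attained at the all-one vector.

Conversely, let $F$ be any nonnegative multi-set in dimension $k$, with size $f$ and largest weight $\delta=f-m$. We show by induction on $k$ that $\Rank(F)\le\sum(i+1)\mu_i$ for some $\mu\in\mathcal R$. This is clear if $F$ is empty, which covers $k=0$.

Otherwise, choose $z$ with $w_F(z)=\delta$. The residual $F_z$ has size $m$, and by (\ref{eq:res}) its largest weight $\delta'$ satisfies $q\delta'\le\delta$. By induction, there are nonnegative integers $\mu_1,\dots,\mu_{k-1}$ with
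\[
m=\sum_{i\ge1}\mu_iv_i,\qquad\delta'=\sum_{i\ge1}\mu_iq^{i-1},\qquad\Rank(F_z)\le\sum_{i\ge1}i\mu_i .
\]
Put $\mu_0=\delta-q\delta'\ge0$. Then $f=m+\delta=\sum\mu_iv_{i+1}$, so $\mu\in\mathcal R$ and $\sum\mu_i=f-qm$.

Let $c=\Rank(F)-\Rank(F_z)$. Choose $c$ points of $F$ that are independent modulo the span of $F_z$, and let $W$ be their span. Let $c'\ge c$ be the total multiplicity of $F$ in $W$. No point of $F$ in $W$ vanishes at $z$, because $W$ meets the span of $F_z$ trivially.

Choose $y$ uniformly among the vectors annihilated by $W$. At $z+y$, the points of $F$ in $W$ are nonzero, and each other point is nonzero with probability $1-1/q$. Therefore
\[
\delta\ge\mathbb E\,w_F(z+y)=c'+(1-1/q)(f-c').
\]
This says that $c'\le f-qm=\sum\mu_i$. Hence $\Rank(F)\le\sum(i+1)\mu_i$, completing the induction.

For Griesmer parameters, every $\mu\in\mathcal R$ satisfies $\sum\mu_iq^i=\sum\lambda_iq^i$ and $\sum\mu_i=\sum\lambda_i$. Carrying transforms $\mu$ into $\lambda$, and each carry lowers the sum of the entries. Thus $\mu=\lambda$.
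\end{proof}

\section{Conclusion}\label{sec:con}

For binary Griesmer codes with $d\ge k2^{k-1}$, we have determined the growth type of the least error coefficient for every fixed residue $t$ of $d$ modulo $2^{k-1}$. It is linear for $t=1$, quadratic for $t=2$, and intermediate for every $t\ge3$. In the same range we have identified all distances with polynomial growth. We have also found the maximum rank of minihypers over every field.

Three questions are not settled here.
\begin{itemize}
\item For fixed $t\ge3$, does $\ln\ln e(n,k,2)/\ln k$ converge, and to what value? For $t=3$ and $t=4$, our bounds place its limit points between $1/4$ and $\ln6/\ln7<0.921$.
\item For $q\ge3$, does every fixed $t\ge3$ give superpolynomial growth? Theorem \ref{thm:q}(3) does not cover $t=3$ when $q\ge4$, for example.
\item What happens for distance-optimal codes with $g_q(k,d)<n<g_q(k,d+1)$? Their minimum-weight words need not span the code, and our lower bounds do not apply to them.
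\end{itemize}

\begin{thebibliography}{99}

\bibitem{Griesmer} J.~H. Griesmer, ``A bound for error-correcting codes,'' \emph{IBM J. Res. Develop.}, vol.~4, pp.~532--542, 1960.

\bibitem{SS} G.~Solomon and J.~J. Stiffler, ``Algebraically punctured cyclic codes,'' \emph{Inform. Control}, vol.~8, pp.~170--179, 1965.

\bibitem{AM} M.~Abdullah and W.~H. Mow, ``Some new constructions of AFER-optimal binary linear block codes,'' in \emph{Proc. IEEE ISIT}, 2023, pp.~1261--1265.

\bibitem{Sole} P.~Sol\'e, Y.~Liu, W.~Cheng, S.~Guilley, and O.~Rioul, ``Linear programming bounds on the kissing number of $q$-ary codes,'' in \emph{Proc. IEEE ITW}, 2021.

\bibitem{LLSL} S.~Li, G.~Luo, M.~Shi, and S.~Ling, ``On the error coefficients of asymptotic frame error rate optimal binary linear codes,'' \emph{IEEE Trans. Inf. Theory}, 2025.

\bibitem{Guan} C.~Guan, S.~Li, G.~Luo, Z.~Ma, and H.~Wang, ``Lower bounds for error coefficients of Griesmer optimal linear codes via iteration,'' arXiv preprint, July 2025.

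\bibitem{CW} J.~Chen and C.~F.~J. Wu, ``Some results on $s^{n-k}$ fractional factorial designs with minimum aberration or optimal moments,'' \emph{Ann. Statist.}, vol.~19, pp.~1028--1041, 1991.

\bibitem{Chen} J.~Chen, ``Some results on $2^{n-k}$ fractional factorial designs and search for minimum aberration designs,'' \emph{Ann. Statist.}, vol.~20, pp.~2124--2141, 1992.

\bibitem{DHX} H.~Deng, H.~Huang, and Q.~Xiang, ``Divisibility of Griesmer codes,'' arXiv:2506.07846, 2025.

\bibitem{DM} S.~M. Dodunekov and N.~L. Manev, ``Minimum possible block length of a linear binary code for some distances,'' \emph{Probl. Inf. Transm.}, vol.~20, pp.~8--14, 1984.

\bibitem{Ward98} H.~N. Ward, ``Divisibility of codes meeting the Griesmer bound,'' \emph{J. Combin. Theory Ser. A}, vol.~83, pp.~79--93, 1998.

\bibitem{Ward01} H.~N. Ward, ``Divisible codes---a survey,'' \emph{Serdica Math. J.}, vol.~27, pp.~263--278, 2001.

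\bibitem{Ward92} H.~N. Ward, ``A bound for divisible codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, pp.~191--194, 1992.

\bibitem{HL} R.~Hill and P.~Lizak, ``Extensions of linear codes,'' in \emph{Proc. IEEE ISIT}, 1995, p.~345.

\bibitem{LRV} I.~Landjev, A.~Rousseva, and K.~Vorobev, ``A new reducibility result for minihypers in finite projective geometries,'' arXiv:2502.13271, 2025.

\bibitem{Forney} G.~D. Forney, Jr., ``Codes on graphs: Normal realizations,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, pp.~520--548, 2001.

\bibitem{Belov} B.~I. Belov, V.~N. Logachev, and V.~P. Sandimirov, ``Construction of a class of linear binary codes achieving the Varshamov--Griesmer bound,'' \emph{Probl. Peredachi Inf.}, vol.~10, no.~3, pp.~36--44, 1974.

\bibitem{ZCLL} G.~Zhang, B.~Chen, L.~Lin, and H.~Liu, ``Improved antiGriesmer bounds for linear anticodes and applications,'' arXiv:2511.02519, 2025.

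\bibitem{NN} P.~Nelson and S.~Norin, ``The smallest matroids with no large independent flat,'' \emph{Electron. J. Combin.}, vol.~28, 2021.

\end{thebibliography}

\end{document}
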